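# The Cost of Vanishing Relative Error for the Maximum of Correlated Gaussian Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\ell$ be the probability that the maximum of $d$ unit-variance normal variables exceeds a high level $\gamma$, where all correlations are at most a fixed rational $\rho\in(0,1)$. We determine the cost of estimating $\ell$ with relative error $\ell^s$, up to factors polynomial in $d$ and $\gamma$. This can be done in time polynomial in $d$ and $\gamma$ if $s<(1-\rho)/\rho$, and it is #P-hard otherwise. Below this barrier, put $s_k=k(1-\rho)/(1+k\rho)$. For $s_{k-1}<s\le s_k$ and $k\ge2$, the optimal exponent of $d$ equals the exponent of counting $k$-cliques in a graph. The lower bounds apply to all randomized algorithms, biased or not. Except at the barrier itself, they persist for random matrices polynomially close to the equicorrelated one. We also locate the barrier for neighbourhoods of any family of correlation matrices whose limiting average correlation is rational.

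**Keywords.** Rare event simulation; Correlated Gaussian; Vanishing relative error; Inclusion–exclusion; Computational complexity.

## 1 Introduction

Consider a normal vector $\boldsymbol X\sim\mathsf N(\boldsymbol a,\Sigma)$ of dimension $d$ and the probability

$$\ell=\ell(\gamma)\stackrel{\rm def}{=}\mathbb P\Big(\max_{i\le d}X_i>\gamma\Big).$$

After standardizing the coordinates, we may assume that $\Sigma$ is a correlation matrix, possibly singular, and that $\max_i a_i=0$. For $\gamma\ge2$ we then have

$$e^{-\gamma^2/2}/(4\gamma)\le\ell\le d\,e^{-\gamma^2/2}.\tag{1}$$

The usual estimator of $\ell$ samples from a mixture of the laws of $\boldsymbol X$ given $X_i>\gamma$ (Karp and Luby, 1983; Adler et al., 2012; Owen et al., 2019). Botev, Mandjes and Ridder (2015) showed that its sample variance is unreliable, because for large $\gamma$ it nearly always returns the union bound. They constructed a sequential estimator of cubic cost that was far more accurate in their experiments. They also proposed to gain further accuracy by simulating only the correction to the union bound. Andersen et al. (2018) developed a hierarchy of estimators that compute $k$ terms of the inclusion–exclusion formula and simulate the remainder.

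When the correlations are bounded away from one, even the union bound has vanishing relative error, so that criterion cannot rank these methods. One wants to know how fast the relative error can vanish, and what each improvement must cost. To our knowledge, no sharp lower bound has been available.

We answer both questions for correlations at most $\rho$ (Section 2). Measure the relative error as $\ell^s$, up to polynomial factors. The Bonferroni inequalities show that $k$ terms of inclusion–exclusion reach the exponent $s_k=k(1-\rho)/(1+k\rho)$, at a cost of about $d^k$. We reduce this cost to that of counting $k$-cliques (Section 3). We then prove that every estimator with $s>s_{k-1}$ can be used to count $k$-cliques, and that reaching the limit $(1-\rho)/\rho$ is #P-hard (Section 4). Unless #P has randomized polynomial-time algorithms, no simulation scheme therefore attains in polynomial time an exponent that deterministic truncation misses. Extensions to general families and to random matrices follow (Section 5).

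Exact volume computation is #P-hard for polytopes (Dyer and Frieze, 1988) and for unions of boxes (Bringmann and Friedrich, 2010). It is NP-hard to find the best bounds on a union from its pairwise intersections (Kaski et al., 2026). These results do not say at what accuracy a rare Gaussian event becomes hard. Our reduction uses the parity construction of Cai, Fürer and Immerman (1992), which Curticapean (2024) applied to the hardness of homomorphism counts. The passage to random matrices adapts the interpolation argument of Lipton (1991), in the real-valued form of Aaronson and Arkhipov (2013).

## 2 Quantifying the cost of precision

The input consists of rational numbers of at most $b$ bits, with $d\ge2$ and $\gamma\ge2$. An *estimator* is any randomized algorithm on a random access machine. It has *order* $s>0$ on a family of matrices if there is a constant $C$ such that, for every input with $\Sigma$ in the family,

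$$|\hat\ell/\ell-1|\le(d\gamma)^C\ell^{\,s}\quad\text{with probability at least }3/4.$$

By Chebyshev's inequality, such a bound on the root mean square relative error is sufficient. By (1), an equivalent requirement, with a different $C$, is

$$|\hat\ell-\ell|\le(d\gamma)^Ce^{-\theta\gamma^2/2},\qquad\theta=1+s.\tag{2}$$

We raise success probabilities by taking medians whenever needed.

The estimator has *cost exponent* $c$ if its running time is at most $d^c$ times a polynomial in $\gamma$, $b$ and $\log d$. It runs in *polynomial time* if it has a finite cost exponent. Some dependence on $\gamma$ is unavoidable, since for large $\gamma$ the answer has about $\gamma^2$ significant digits. A task is *#P-hard* if a polynomial-time estimator for it would give a bounded-error randomized polynomial-time algorithm for every function in #P.

Let $\mathcal C_\rho$ be the family of correlation matrices whose off-diagonal entries are at most $\rho$. Write

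$$\theta_k=\frac{k}{1+(k-1)\rho},\qquad s_k=\theta_{k+1}-1=\frac{k(1-\rho)}{1+k\rho},\qquad s_\infty=\frac{1-\rho}{\rho}.$$

Finally, let $\omega_k$ be the infimum of those $c$ for which a bounded-error randomized algorithm counts the $k$-cliques of an $n$-vertex graph in time $O(n^c)$, given its adjacency matrix.

**Theorem 1 (Cost of Each Order).** *Let $\rho\in[0,1)$ be rational, let $k\ge2$, and let $s_{k-1}<s\le s_k$. The infimum of the cost exponents of estimators of order $s$ on $\mathcal C_\rho$ equals $\omega_k$.*

**Theorem 2 (The Barrier).** *Let $\rho\in(0,1)$ be rational.*

*(a) If $s<s_\infty$, a deterministic polynomial-time estimator has order $s$ on $\mathcal C_\rho$.*

*(b) If $s\ge s_\infty$, attaining order $s$ on $\mathcal C_\rho$ is #P-hard.*

*(c) On the family of all correlation matrices, attaining relative error $(d\gamma)^C\exp(-\gamma^c)$ with probability $3/4$ is #P-hard, for all constants $C$ and $c>0$.*

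Theorem 1 assumes nothing about the value of $\omega_k$. We have $\omega_2=2$ and $\omega_k\ge2$. Indeed, detecting one hidden edge takes $\Omega(n^2)$ queries, and adding $k-2$ vertices adjacent to all others turns that edge into a $k$-clique. Also $\omega_k\le\omega\lfloor k/3\rfloor+(k\bmod3)$, where $\omega<2.38$ is the matrix multiplication exponent (Nešetřil and Poljak, 1985; Coppersmith and Winograd, 1990).

**Example 1 (Correlations at Most One Half).** For $\rho=1/2$ the results read as follows.

| Order | Optimal cost |
|---|---|
| $s\le1/3$ | at most linear in $d$ (union bound) |
| $1/3<s\le1/2$ | exponent exactly $2$ |
| $1/2<s\le3/5$ | that of counting triangles, exponent below $2.38$ |
| $3/5<s\le2/3$ | that of counting 4-cliques |
| any $s<1$ | polynomial |
| $s\ge1$ | #P-hard |

Order $3/5$ thus fits within the cubic budget of Botev et al. (2015). Any higher order within that budget would imply $\omega_4\le3$. $\square$

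The equicorrelated vector $X_i=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_i$, with independent standard normal $G_i$, explains the position of the barrier. The common term reaches $\gamma$ with probability about $e^{-\gamma^2/(2\rho)}$, and then all coordinates are near the threshold together. An estimator of order $s_\infty$ has to resolve events of this size.

## 3 An estimator based on clique counts

Put $x_i=\gamma-a_i\ge\gamma$. Let $\phi(\cdot\,;R)$ be the $\mathsf N(\boldsymbol 0,R)$ density, and let $\Psi(R,\boldsymbol x)$ be the probability that such a vector exceeds $\boldsymbol x$ in every coordinate. Define

$$\beta_I=\Psi(\Sigma_I,\boldsymbol x_I),\qquad B_j=\sum_{|I|=j}\beta_I,$$

where $\Sigma_I$ is the principal submatrix on $I$. The Bonferroni inequalities state that

$$\ell=\sum_{j=1}^k(-1)^{j-1}B_j+(-1)^kr_k,\qquad0\le r_k\le B_{k+1}.\tag{3}$$

Let $v(R)$ be the minimum of $\boldsymbol w^\top R\boldsymbol w$ over probability vectors $\boldsymbol w$. If all coordinates exceed $\gamma$, so does every weighted average. Hence

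$$\beta_I\le\exp\big(-\gamma^2/(2v(\Sigma_I))\big).\tag{4}$$

On $\mathcal C_\rho$, equal weights give $v(\Sigma_I)\le1/\theta_{|I|}$, so that

$$B_{k+1}\le d^{k+1}\varepsilon,\qquad\varepsilon\stackrel{\rm def}{=}e^{-\theta_{k+1}\gamma^2/2}.\tag{5}$$

**Lemma 1 (Fixed Dimension).** *Fix $j$. For a rational $j\times j$ correlation matrix $R$ and rational $\boldsymbol x$, the value $\Psi(R,\boldsymbol x)$ can be computed deterministically to within $O(2^{-n})$, in time polynomial in $n$ and the input length.*

*Proof:* Symmetric elimination gives $R=MM^\top$, where each column of $M$ is a rational vector times the square root of a rational number. Compute a rational $M'$ with $\|M-M'\|_F\le2^{-2n}$, and let $\boldsymbol G$ be standard normal. Each coordinate of $M\boldsymbol G$ has density at most $1/2$. By Chebyshev's inequality, replacing $M$ by $M'$ therefore changes $\mathbb P(M\boldsymbol G>\boldsymbol x)$ by at most $j2^{-n}+2^{-2n}$.

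Now restrict $\boldsymbol G$ to $[-n,n]^j$ and replace $e^{-|\boldsymbol z|^2/2}$ by a Taylor polynomial of degree $O(n^2)$. Both steps cause an error $O(2^{-n})$. What remains, apart from the factor $(2\pi)^{-j/2}$, is the integral of a rational polynomial over a rational polytope with at most $3j$ facets. It is evaluated exactly after triangulating into a bounded number of simplices. $\square$

Lemma 1, (3) and (5) give a deterministic estimator of order $s_k$ and cost exponent $k$. Since $s_k\uparrow s_\infty$, this proves Theorem 2(a). The rest of this section lowers the cost, for fixed $k\ge2$ and $\rho$. Constants may depend on both.

### 3.1 Conditioning of the Relevant Submatrices

We shall approximate $\Psi$ by polynomials, but $\Psi$ is not smooth at singular matrices. The next lemma shows that nearly singular submatrices can be ignored.

**Lemma 2 (Conditioning).** *If $\rho\ge0$ and $R\in\mathcal C_\rho$, then $\lambda_{\min}(R)\ge v(R)-\rho$.*

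*Proof:* We may assume $v=v(R)>\rho$. Split a vector into its positive and negative parts, $\boldsymbol u=\boldsymbol u_+-\boldsymbol u_-$, with coordinate sums $p$ and $q$. Their supports are disjoint, so $\boldsymbol u_+^\top R\boldsymbol u_-\le\rho pq$. Therefore

$$\boldsymbol u^\top R\boldsymbol u\ge v(p^2+q^2)-2\rho pq\ge(v-\rho)(p^2+q^2)\ge(v-\rho)|\boldsymbol u|^2.\qquad\square$$

Set $\lambda=1/\theta_{k+1}-\rho=(1-\rho)/(k+1)$. By Lemma 2 and (4), $\beta_I\le\varepsilon$ whenever $\lambda_{\min}(\Sigma_I)\le\lambda$. The same bound holds if some $i\in I$ has $x_i>(k+1)\gamma$.

Fix $j\in\{2,\dots,k\}$ and put $m=\binom j2+j$. Partition $[-1,\rho]$ into finitely many rational intervals of length at most $h$, where $j2^{m+1}h\le\lambda/4$. A *cell* assigns one interval $J_{pq}$ to each pair $1\le p<q\le j$. Call it *active* if the unit-diagonal matrix formed from the midpoints has smallest eigenvalue at least $\lambda/2$. Every matrix in an inactive cell has smallest eigenvalue below $\lambda/2+jh<\lambda$, so the corresponding $\beta_I$ is at most $\varepsilon$.

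### 3.2 Polynomial Approximation

The density $\phi(\boldsymbol y;R)$ extends holomorphically to complex symmetric $R=R'+\mathrm iR''$ with $R'\succ0$. Let $\nu_r$ be the eigenvalues of $R'^{-1/2}R''R'^{-1/2}$. Simultaneous diagonalization shows that $\operatorname{Re}R^{-1}\succ0$ and that

$$\int|\phi(\boldsymbol y;R)|\,d\boldsymbol y=\prod_r(1+\nu_r^2)^{1/4}\le\exp\Big(\frac{\|R''\|_F^2}{4\lambda_{\min}(R')^2}\Big).\tag{6}$$

Thus $\Psi(R,\boldsymbol x)=\int_{\boldsymbol y>\boldsymbol 0}\phi(\boldsymbol x+\boldsymbol y;R)\,d\boldsymbol y$ is holomorphic in $(R,\boldsymbol x)$. For $R$ in a compact subset of this domain, it is bounded by $Ce^{C|\boldsymbol x|^2}$.

For an active cell, consider the $m$-dimensional box $\prod_{p<q}\overline{J_{pq}}\times[\gamma,(k+1)\gamma]^j$. Take the polydisc with the same centre whose radii are $2^{m+1}$ times the half-widths of the box. On it $R'\succeq(\lambda/4)I$, and so $|\Psi|\le M=e^{O(\gamma^2)}$. Apply Cauchy's estimates along lines through the centre. They show that the Taylor polynomial of degree $D$ has error at most $M2^{-(m+1)D}$ on the box.

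Interpolation at $D+1$ equally spaced points on each axis reproduces that polynomial, and has supremum norm at most $2^{mD}$ as an operator. The interpolant of $\Psi$ therefore has error at most $2M2^{-D}$, which is at most $\varepsilon$ for a suitable $D=O(\gamma^2)$. We compute the values at the nodes to within $2^{-mD}\varepsilon$ by Lemma 1. In time polynomial in $\gamma$ and $b$, this gives a rational polynomial within $2\varepsilon$ of $\Psi$ on the box.

### 3.3 Summation by Counting Cliques

Write $j!\,B_j$ as a sum over ordered tuples $(i_1,\dots,i_j)$ of distinct indices. Discard the tuples shown to be negligible in Section 3.1. Replace each other term by the polynomial of its cell. The total error is $O(d^j\varepsilon)$.

A given monomial in a given cell contributes its coefficient times

$$\sum_{i_1,\dots,i_j}\ \prod_{p<q}W^{pq}(i_p,i_q).\tag{7}$$

Here $W^{pq}(i,i')$ is a power of $\Sigma_{ii'}$ multiplied by $\mathbb I\{i\ne i',\ \Sigma_{ii'}\in J_{pq}\}$. The power of $x_{i_p}$ and the indicator of $x_{i_p}\le(k+1)\gamma$ are absorbed into one factor that involves $p$.

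All coefficients and weights are at most exponential in a polynomial of $\gamma$ and $b$. Rounding the weights to polynomially many binary places therefore adds only $O(d^j\varepsilon)$ to the total error. Expand each rounded matrix as $\sum_r2^r(W_{r,+}-W_{r,-})$ with $0$–$1$ matrices $W_{r,\pm}$. By multilinearity, (7) becomes a combination of polynomially many sums of the same form with $0$–$1$ weights.

Each such sum counts the $j$-cliques of a $j$-partite graph on $jd$ vertices. Adding $k-j$ vertices adjacent to all others turns it into a count of $k$-cliques.

**Algorithm 1** Estimating $\ell$ to order $s_k$ on $\mathcal C_\rho$.

> **Require:** $\gamma$, $\boldsymbol a$, $\Sigma\in\mathcal C_\rho$, and a routine that counts $k$-cliques.
>
> Compute $\hat B_1$ using Lemma 1.
>
> **for** $j=2,\dots,k$ **do**
>
> - Compute the polynomial of each active cell.
> - Evaluate (7) for each of its monomials by clique counts.
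> - Let $\hat B_j$ be the total contribution divided by $j!$.
>
> **return** $\hat\ell=\sum_{j\le k}(-1)^{j-1}\hat B_j$.

By (3) and (5), the error is $O(d^{k+1}\varepsilon)$. This bound holds surely if the counting routine is deterministic. The number of clique counts is polynomial in $\gamma$ and $b$, and the remaining work has cost exponent $2\le\omega_k$. This proves the upper bound in Theorem 1.

## 4 Lower bounds

The difficulty is that the information sits in $B_k$, beneath much larger terms that we cannot afford to compute. We construct two matrices for which all the larger terms agree exactly. Throughout, $\boldsymbol a=\boldsymbol 0$ and $\mu=1-\rho$, and $\Gamma_d(\rho)$ denotes the $d\times d$ correlation matrix with all off-diagonal entries $\rho$.

Let $H$ be a connected graph on $\{1,\dots,k\}$, $k\ge2$, with edge set $E$ and $m=|E|$. A *constraint system* on $H$ gives each vertex $p$ a nonempty finite set $V_p$, and each edge $pq$ a set of allowed pairs in $V_p\times V_q$. Let $Z$ be the number of $(u_1,\dots,u_k)\in\prod_pV_p$ that are allowed on every edge. Put

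$$d=\sum_p2^{\deg p-1}|V_p|,$$

so that $k\le d$ and $Z\le d^k$.

**Proposition 1 (Counting with Four Tail Probabilities).** *Let $\rho\in[0,1)$, $C\ge0$ and $\theta\le\theta_{k+1}$, and suppose that*

$$\mu\gamma^2\ge16k^6,\qquad0<\delta\le\frac{\mu}{(d\gamma)^2},\qquad(\theta-\theta_k)\gamma^2\ge(C+4k^2)\log\frac1\delta.\tag{8}$$

*There are four explicit correlation matrices, of dimension at most $d$ and with off-diagonal entries in $\{\rho,\rho-\delta\}$, with the following property. If $\hat\ell_1,\dots,\hat\ell_4$ approximate their tail probabilities to within $(d\gamma)^Ce^{-\theta\gamma^2/2}$, then $Z$ is the integer nearest to $(\hat\ell_1-\hat\ell_2)/(\hat\ell_3-\hat\ell_4)$.*

*Proof:* **The matrices.** The coordinates are the triples $(p,u,\sigma)$, where $u\in V_p$ and $\sigma$ assigns bits with even sum to the edges at $p$. There are $d$ of them. We call $p$ the *colour* of the coordinate.

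Given $\tau\in\{0,1\}^E$, say that $(p,u,\sigma)$ and $(q,u',\sigma')$ are *linked* if $e=pq$ is an edge, $(u,u')$ is allowed, and $\sigma_e+\sigma'_e\equiv\tau_e\pmod2$. Give linked pairs correlation $\rho$ and all other pairs correlation $\rho-\delta$. The resulting matrix is within $d\delta\le\mu/2$ of $\Gamma_d(\rho)\succeq\mu I$ in spectral norm, so it is positive definite. Write $\Sigma^0$ for the matrix with $\tau=0$, and $\Sigma^e$ for the matrix with $\tau$ the indicator of the edge $e$.

**Cancellation.** Suppose the edges $e\ne e'$ meet at $p$. Flipping the bits $\sigma_e$ and $\sigma_{e'}$ in every coordinate of colour $p$ turns $\Sigma^e$ into $\Sigma^{e'}$. Since $H$ is connected, all the $\Sigma^e$ agree up to colour-preserving permutations. Moreover, $\Sigma^e$ differs from $\Sigma^0$ only between the two colours joined by $e$. In comparing colour-invariant quantities, we may thus place the difference on whichever edge we like.

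Consider the sum of $\beta_I$ over all $I$ with a given size and a given set of colours. If some colour is missing, choose $e$ at that colour. The sum is then the same for $\Sigma^0$ and $\Sigma^e$. It follows that $B_j^0=B_j^e$ for $j<k$. Only *transversals*, the sets with one coordinate of each colour, contribute to $B_k^0-B_k^e$.

For a transversal, $\beta_I=f(F)$ depends only on the set $F\subseteq E$ of edges along which it is linked. By Möbius inversion, write $f(F)=\sum_{F'\subseteq F}g(F')$. The total contribution of the transversals is then $\sum_Fg(F)N(F)$, where $N(F)$ counts the transversals linked along at least the edges of $F$.

If $F\ne E$, choosing $e\notin F$ shows that $N^0(F)=N^e(F)$. For $F=E$, adding the parity conditions at all vertices shows that $N^e(E)=0$. A fully linked transversal for $\Sigma^0$ consists of a solution of the system together with an edge set in which every degree is even. As $H$ is connected, there are $2^{m-k+1}$ such edge sets. By (3) and (5),

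$$\big|(-1)^{k-1}(\ell^0-\ell^e)-\Lambda Z\big|\le d^{k+1}e^{-\theta_{k+1}\gamma^2/2},\qquad\Lambda=2^{m-k+1}g(E).\tag{9}$$

The number $\Lambda$ depends only on $H$, $\rho$, $\delta$ and $\gamma$.

**A lower bound on $\Lambda$.** Let $R$ be the $k\times k$ correlation matrix with variable entries $r_e$ on the edges of $H$, and with $\rho-\delta$ in the other off-diagonal positions. Then $g(E)$ is a mixed difference, so

$$g(E)=\int_{[\rho-\delta,\rho]^E}\Big(\prod_{e\in E}\partial_{r_e}\Big)\Psi(R,\gamma\boldsymbol 1)\,d\boldsymbol r.$$

The identity of Plackett (1954) gives $\partial_{r_{pq}}\Psi=\partial_{x_p}\partial_{x_q}\Psi$, and we also have $\prod_p(-\partial_{x_p})\Psi=\phi$. The integrand is therefore $\prod_p(-\partial_{x_p})^{\deg p-1}\phi(\boldsymbol x;R)$ at $\boldsymbol x=\gamma\boldsymbol 1$.

List the variables of these $n=2m-k\le k^2$ derivatives as $p_1,\dots,p_n$. With $Q=R^{-1}$ and $\boldsymbol y=\gamma Q\boldsymbol 1$, the product rule shows that the integrand equals

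$$\phi(\gamma\boldsymbol 1;R)\sum_{\pi}\ \prod_{\{t,t'\}\in\pi}(-Q_{p_tp_{t'}})\prod_{t\text{ unmatched}}y_{p_t},\tag{10}$$

where $\pi$ runs over the partial matchings of $\{1,\dots,n\}$.

Write $\Gamma=\Gamma_k(\rho)$. We have $\|Q\|\le2/\mu$ and $\|\Gamma-R\|\le k\delta$. Also $\Gamma^{-1}\boldsymbol 1=(\theta_k/k)\boldsymbol 1$, where $1\le\theta_k\le k$. Hence

$$\big|Q\boldsymbol 1-(\theta_k/k)\boldsymbol 1\big|=\big|Q(\Gamma-R)\Gamma^{-1}\boldsymbol 1\big|\le\frac{2k^{3/2}\delta}{\mu}\le\frac{2}{\sqrt k\,\gamma^2}\le\frac1{2k}.$$

It follows that $y_p\ge\gamma/(2k)\ge1$ for all $p$, and that $\boldsymbol 1^\top Q\boldsymbol 1\le\theta_k+2/\gamma^2$.

There are at most $(k^4/2)^r/r!$ matchings with $r$ pairs. Relative to the empty matching, the other terms in (10) thus have total absolute value at most

$$\sum_{r\ge1}\frac1{r!}\Big(\frac{k^4}{2}\cdot\frac{8k^2}{\mu\gamma^2}\Big)^r\le e^{1/4}-1<\frac12.$$

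Since $\det R\le1$, $\delta\le1/16$ and $m+k\le k^2$, we obtain

$$\Lambda\ge\frac{\delta^m}{2e\,(2\pi)^{k/2}}\,e^{-\theta_k\gamma^2/2}\ge\delta^{k^2}e^{-\theta_k\gamma^2/2}.\tag{11}$$

**Recovery of $Z$.** The first two matrices are $\Sigma^0$ and $\Sigma^e$. The last two come from the same construction, with the same $H,\rho,\delta,\gamma$, applied to the system in which every $V_p$ is a singleton and every pair is allowed. That system has exactly one solution. By (9) and (11),

$$\frac{\hat\ell_1-\hat\ell_2}{\hat\ell_3-\hat\ell_4}=\frac{Z+\xi}{1+\xi'},\qquad|\xi|,|\xi'|\le3(d\gamma)^{C+k+1}\delta^{-k^2}e^{-(\theta-\theta_k)\gamma^2/2}.$$

By (8), this bound is at most $3(d\gamma)^{k+1-2k^2}\le d^{-k}/10$. As $Z\le d^k$, the ratio is within $2/9$ of $Z$. $\square$

### 4.1 Proof of the Lower Bound in Theorem 1

Given a graph on $n$ vertices, let $H$ be complete. Let each $V_p$ be the vertex set of the graph, and allow the adjacent pairs. Then $Z$ is $k!$ times the number of $k$-cliques, and $d=k2^{k-2}n$.

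An estimator of order $s\in(s_{k-1},s_k]$ satisfies (2) with $\theta\in(\theta_k,\theta_{k+1}]$. Fix any integer $A\ge11$, and take

$$\delta=d^{-A},\qquad\gamma=K\big\lceil\sqrt{\log_2d}\,\big\rceil.$$

For a sufficiently large integer constant $K$, the conditions (8) hold for all large $n$. Each matrix entry can be produced on demand from at most one entry of the adjacency matrix. An estimator with cost exponent $c$ therefore counts $k$-cliques in time $n^{c+o(1)}$, and so $c\ge\omega_k$. $\square$

Only probabilities $\ell=d^{-O(1)}$ occur in this reduction.

### 4.2 Proof of Theorem 2(b) and (c)

Counting the independent sets of a graph of maximum degree three is #P-complete (Greenhill, 2000). The count is multiplicative over components, and small components can be enumerated. So let $H$ be such a graph, connected and with a large number $k$ of vertices. Take $V_p=\{0,1\}$ and allow every pair except $(1,1)$. Then $Z$ counts the independent sets, and $k\le d\le8k$.

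We apply Proposition 1 with $\theta=\theta_{k+1}$, noting that

$$\theta_{k+1}-\theta_k=\frac{\mu}{(1+(k-1)\rho)(1+k\rho)}\ge\frac{\mu}{2k^2}.$$

For (b), we have $\theta_{k+1}<1/\rho\le1+s$. An estimator of order $s$ thus meets the required accuracy, with a constant $C$ that does not depend on $k$. The choices $\gamma=d^4$ and $\delta=d^{-A}$, for any fixed integer $A\ge11$, satisfy (8) for large $k$. Four polynomial-time estimates then give $Z$.

For (c), fix an integer $N\ge\max(9,8/c)$ and choose

$$\gamma=d^N,\qquad\mu=d^8/\gamma^2,\qquad\delta=\mu/(d\gamma)^2.$$

Then $\rho\ge1/2$, and $(\theta_{k+1}-1)\gamma^2/2\le\mu\gamma^2=d^8\le\gamma^c$. By (1), the assumed relative error gives absolute error at most $(d\gamma)^{C+1}e^{-\theta_{k+1}\gamma^2/2}$. Since $\mu\gamma^2=d^8$ and $\log(1/\delta)=O(\log d)$, the conditions (8) again hold for large $k$. $\square$

## 5 Other covariance models

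### 5.1 Arbitrary Families

A few large correlations need not move the barrier. Let $\mathcal C$ be a family of correlation matrices of unbounded dimension. Let $\rho_k$ be the supremum of the average off-diagonal entry, over all $k\times k$ principal submatrices of its members. Averaging over subsets shows that $\rho_k$ is nonincreasing, and $\rho_k\ge-1/(k-1)$. We can therefore define

$$\rho(\mathcal C)=\lim_{k\to\infty}\rho_k\in[0,1].$$

For $\eta>0$, let $\mathcal C^\eta$ consist of the correlation matrices within spectral distance $\eta$ of a principal submatrix of a member of $\mathcal C$. Some enlargement of this kind is needed for a lower bound, since a single structured family may admit a closed formula.

**Theorem 3 (Barrier of a Family).** *Let $s,\eta>0$. If $(1+s)\rho(\mathcal C)<1$, a deterministic polynomial-time estimator has order $s$ on $\mathcal C^\eta$. If $(1+s)\rho(\mathcal C)\ge1$ and $\rho(\mathcal C)$ is rational, attaining order $s$ on $\mathcal C^\eta$ is #P-hard.*

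*Proof:* Write $\rho=\rho(\mathcal C)$. The mean of $k$ coordinates with average correlation $r$ has variance between $r$ and $r+2/k$. For $\Sigma\in\mathcal C^\eta$ and $|I|=k$, this gives $v(\Sigma_I)\le\rho_k+(2+\eta)/k$. In the first case this is at most $1/(1+s)$ for some fixed $k$. The claim then follows from (3), (4) and Lemma 1.

For the second case, we show that every $\Gamma_d(\rho)$ is a limit of principal submatrices of members of $\mathcal C$. Fix $\epsilon>0$, and choose $t\ge\max(d,1/\epsilon)$ with $\rho_t\le\rho+\epsilon$. Partition $[-1,1]$ into intervals of length at most $\epsilon$. By Ramsey's theorem, there is an $N_0$ such that any $N_0$ coordinates contain a *block*: a set of $t$ coordinates whose correlations all lie in one interval.

Take $N\ge N_0/\epsilon$ coordinates of a member of $\mathcal C$ with average correlation at least $\rho-\epsilon$. Remove blocks until fewer than $N_0$ coordinates remain. The overall mean is a convex combination of the block means and the remaining coordinates, and the latter have total weight at most $\epsilon$. By convexity of the variance, some block mean has variance at least $\rho-2\epsilon$. The average correlation of that block lies in $[\rho-4\epsilon,\rho+\epsilon]$, so all its correlations are within $5\epsilon$ of $\rho$. Letting $\epsilon\downarrow0$ proves the limit statement.

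If $\rho<1$, the matrices in the proof of Theorem 2(b) are within $d\delta=o(1)$ of the equicorrelated matrices. They thus belong to $\mathcal C^\eta$ for large $d$. If $\rho=1$, use the matrices from the proof of Theorem 2(c) with $c=1$. These are within $d(\mu+\delta)=o(1)$ of the all-ones matrices, and any positive order implies the accuracy required there. $\square$

**Example 2 (Short-Range Dependence and a Common Factor).** The family $\Sigma_{ij}=e^{-|i-j|}$ of Botev et al. (2015, Example 1) has $\rho(\mathcal C)=0$. Every order is attainable in polynomial time on $\mathcal C^\eta$. Now let a common factor account for a rational fraction $w\in(0,1)$ of the variance, so that $\Sigma_{ij}=w+(1-w)e^{-|i-j|}$. Then $\rho(\mathcal C)=w$, and the barrier on $\mathcal C^\eta$ lies at $(1-w)/w$. $\square$

### 5.2 Random Correlation Matrices

Let $\mathcal B_d$ be the box of symmetric unit-diagonal matrices with off-diagonal entries in $[\rho-d^{-A},\rho]$. In this subsection the estimator reads the binary digits of real matrix entries on demand, and $b$ refers only to $\gamma$.

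**Theorem 4 (Average Case).** *Let $\rho\in[0,1)$ be rational. Suppose either that $s_{k-1}<s\le s_k$ for some $k\ge2$, or that $\rho>0$ and $s>s_\infty$. There is an integer $A=A(\rho,s)$ with the following property. Consider the requirement that, for some $C$ and all $d$ and $\gamma$,*

$$\mathbb E|\hat\ell-\ell|\le(d\gamma)^Ce^{-(1+s)\gamma^2/2},\tag{12}$$

*where $\boldsymbol a=\boldsymbol 0$ and the expectation includes a matrix drawn uniformly from $\mathcal B_d$. In the first case, every estimator satisfying (12) has cost exponent at least $\omega_k$. In the second case, satisfying (12) is #P-hard.*

*Proof:* Put $L=\mu d^{A-1}/4$, and take $A\ge11$ so large that $L\ge2$ for all $d\ge2$. Given any $\Sigma\in\mathcal B_d$, draw $U$ uniformly from $\mathcal B_d$ and set

$$\Sigma(t)=(1-t)U+t\Sigma,\qquad h(t)=\int_{\max_iy_i>\gamma}\phi(\boldsymbol y;\Sigma(t))\,d\boldsymbol y.$$

We have $\|\Sigma-U\|_F\le d^{1-A}$. For complex $|t|\le L$, the real part of $\Sigma(t)$ is therefore at least $(\mu/2)I$, and its imaginary part has Frobenius norm at most $\mu/4$. By (6), $h$ is holomorphic and bounded by $2$ there. Its Taylor polynomial of degree $D$ thus has error at most $2L^{-D}$ on $[0,1]$.

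Let $t_j=j/(Dd^2)$ for $0\le j\le D$. The matrix $\Sigma(t_j)$ is uniform on a sub-box that occupies a fraction $(1-t_j)^{d(d-1)/2}\ge1/2$ of $\mathcal B_d$. Running the estimator on it gives $\hat h_j$, whose mean absolute error is at most twice the bound in (12). The digits of $U$ are drawn and stored only when needed, so the cost exponent is preserved.

The Lagrange weights that extrapolate from the $t_j$ to $t=1$ satisfy

$$\sum_j|w_j|\le\sum_j\frac{(Dd^2)^D}{j!\,(D-j)!}\le(6d^2)^D.$$

Put $\theta=1+s$, and choose an integer $D$ that exceeds $\theta\gamma^2/(2\log L)$ by at most $2$. Then

$$\mathbb E\Big|\sum_jw_j\hat h_j-h(1)\Big|\le6\,(6d^2)^D(d\gamma)^Ce^{-\theta\gamma^2/2}\le216\,d^4(d\gamma)^Ce^{-(1-\epsilon_A)\theta\gamma^2/2},$$

where $\epsilon_A=\sup_{d\ge2}\log(6d^2)/\log L$ tends to zero as $A\to\infty$.

By Markov's inequality, we have built an estimator of order $s'=(1-\epsilon_A)\theta-1$ for *every* matrix in the boxes $\mathcal B_d$. Choose $A$ so that $s'>s_{k-1}$ in the first case, or $s'>s_\infty$ in the second. The reductions for Theorems 1 and 2(b), with $\delta=d^{-A}$, use only matrices in these boxes. $\square$

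## 6 Concluding remarks

For correlations at most $\rho$, each further term of inclusion–exclusion improves the order of the relative error by a known amount. Obtaining any part of that improvement costs, in the exponent of $d$, exactly as much as the corresponding clique count. The orders accumulate at $(1-\rho)/\rho$, where the problem becomes #P-hard.

These statements concern exponents. The constants in Algorithm 1 are large, and we make no claim about its performance at moderate $\gamma$, where simulation remains the natural method. Nor do we prove that the numbers $\omega_k$ increase strictly. It would be interesting to extend Theorem 4 to the barrier itself, and to wider ensembles such as the random correlation matrices used in the experiments of Botev et al. (2015).
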